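# Online Social Welfare Allocation with Variable Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who repeatedly allocates resources to a population seldom has the same number to give out each time. Pardeshi, Foubert and Singh (2026) study online maximization of a monotone, concave, Lipschitz social welfare function (SWF) with a fixed supply. They conjecture regret $\tilde O(n+\sqrt{n\sum_t k_t})$ when $k_t$ resources arrive for $n$ individuals in round $t$. We determine how far this bound can be improved. For sub-Gaussian utilities and average supply $K$, the minimax regret over $T$ rounds is

$$\tilde\Theta\big(\min\{K^{1/4}\sqrt T,\ T^{3/5}\}\big).$$

The lower bound holds even for i.i.d. uniform supplies announced in advance. The upper bound holds for adversarial supplies and depends on $n$ only through logarithms. It is attained by an algorithm that plans with lower confidence bounds and explores through a logarithmic barrier placed inside the SWF. The same upper bound controls the total width of a confidence sequence for the optimal welfare.

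## 1. Introduction

The supply of a public resource usually fluctuates. A clinic's open appointments depend on staffing, a food bank's deliveries on donations, and a mentoring program's sessions on its volunteers. Who should be served changes with the amount available. Experience gathered in lean weeks may therefore say little about the decisions that matter in plentiful ones.

Pardeshi et al. (2026) model repeated allocation as online maximization of an SWF of the individuals' ex-ante utilities. With $k$ resources per round, their algorithm SWF-UCB has regret $\tilde O(n+\sqrt{nkT})$. Their Section 7 proposes the variable-supply model and conjectures the analogous bound $\tilde O(n+\sqrt{n\sum_t k_t})$.

Two questions remain. The conjectured bound is vacuous once $n\ge T$, so can one learn at all in a large population? The bound also treats a fluctuating supply like a constant one with the same total, so does fluctuation have a cost? The answer to both is yes. Regret need not grow polynomially with the population. However, a single SWF can pose a different learning problem at each of many supply levels, and concavity limits how many such problems there can be.

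We make three contributions. First, we construct an SWF on which every algorithm has regret $\Omega(\min\{K^{1/4}\sqrt T,T^{3/5}\})$ when supplies are uniform on $\{1,\dots,K\}$ (Theorem 4.1). Second, we give an algorithm that matches this rate up to logarithms for every SWF and every supply sequence with average at most $K$ (Theorem 5.1). Its bound improves on the conjectured one by a factor of at least $\sqrt n\,K^{1/4}$, ignoring logarithms. Third, we show that the algorithm certifies its own performance through the welfare confidence sequence of Pardeshi et al.

## 2. Related Work

The closest work is Pardeshi et al. (2026), from which we take the model, the assumptions and the question. We know of no earlier minimax rate for its variable-supply version.

**Multi-armed bandit variants.** Lesage-Landry and Taylor (2018) and Fouché et al. (2019) study additive rewards with a changing number of plays. For nonlinear rewards and a fixed action set, the $\infty$-norm smoothness condition of Wang and Chen (2017, Appendix F) covers our objective and gives a leading term $\tilde O(\sqrt{nT})$. Merlis and Mannor (2019) and Liu et al. (2022) also reduce the dependence on the number of plays. Their bounds remain polynomial in the number of arms. Bachoc et al. (2025) study a different allocation model and list time-varying budgets as outside their theory.

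**Welfare-based regret.** Agrawal and Devanur (2014) apply a concave function to time-averaged outcomes, so errors in different rounds can cancel. Here welfare is evaluated in every round. Sarkar et al. (2026) give minimax rates for power means taken across rounds, and Yang et al. (2026) study generalized-mean welfare for items arriving online.

**Techniques.** Our barrier is related to inverse gap weighting (Abe and Long, 1999) and its log-barrier form (Foster et al., 2020). Those methods pay for regularization once per arm. Placing the barrier inside the SWF makes us pay only for its largest coordinate. One step of our analysis bounds many weight vectors by a single one, in the spirit of coverability (Xie et al., 2023). The exponent $3/5$ reflects the classical fact that about $\epsilon^{-1/2}$ segments approximate a convex curve to accuracy $\epsilon$ (Dudley, 1974). The information-theoretic step of our lower bound is a standard Assouad-type argument.

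## 3. Problem setup

There are $n$ individuals and $T$ rounds. Write $|p|=\sum_i p_i$ and $\mathcal P_k=\{p\in[0,1]^n:|p|=k\}$, and let $\odot$ denote the coordinatewise product.

In round $t$ the learner sees a supply $k_t\in[n]$, which may depend on the past. It chooses $p_t\in\mathcal P_{k_t}$ and draws a set $S_t$ of size $k_t$ with marginals $p_t$, for example by dependent rounding (Gandhi et al., 2006). For each $i\in S_t$ it observes a fresh utility from an unknown distribution $\mathcal D_i$. Unserved individuals have utility zero.

As in Theorem 5.2 of Pardeshi et al., each $\mathcal D_i$ is 1-sub-Gaussian. We normalize the means to $\mu_i\in[0,1]$, since without a bound even the first round can have unbounded regret. The SWF $M:\mathbb R_+^n\to\mathbb R$ is known and satisfies:

- **(A1) Monotonicity.** $M(v)\ge M(v')$ whenever $v\ge v'$ coordinatewise.
- **(A2) Concavity.** $M$ is concave.
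- **(A3) Lipschitz continuity.** $|M(v)-M(v')|\le\|v-v'\|_\infty$.

A Lipschitz constant $L$ multiplies all our bounds by $L$. The optimal welfare and the regret are

$$V(k)=\max_{p\in\mathcal P_k}M(\mu\odot p),\qquad R(T)=\sum_{t=1}^T\big(V(k_t)-M(\mu\odot p_t)\big).$$

We write $\lesssim$ for inequality up to an absolute constant, and set

$$\Psi(K,T)=\min\{K^{1/4}T^{1/2},\,T^{3/5}\}.$$

## 4. Lower Bound Using Group Welfare

**Theorem 4.1.** *Let $K,T\ge1$ and $n\ge2K$ be integers. There is an SWF satisfying (A1)–(A3) with the following property. Let $k_1,\dots,k_T$ be i.i.d. uniform on $[K]$ and revealed in advance. For every algorithm there are $\{-1,1\}$-valued utilities with positive means such that*

$$\mathbb E R(T)\ge 2^{-15}\,\Psi(K,T).$$

We prove this in Appendix A.1. The population contains a common pool $C$ of size $K$ and groups $B_1,\dots,B_m$ of size $r$, all disjoint. With $y_j=(j-\frac12)K/m$ and $\lambda_j=\lambda(2-y_j/K)$, the SWF is

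$$M(v)=\min_{j\in[m]}M_j(v),\qquad M_j(v)=\frac{\lambda y_j^2}{2K}+\lambda_j\sum_{i\in C}v_i+\frac1{2r}\sum_{i\in B_j}v_i.\tag{1}$$

This is egalitarian welfare over groups. Each group has an endowment, a spillover from the pool, and the utility of its own members.

Group $j$ is worst off when the supply is near $y_j$, and the learner must then decide which of its members to serve. Their means are of order $\gamma=\lambda r\asymp\sqrt{m/T}$, which makes this decision hard. The $m$ decisions together cost $\sqrt{mT}$.

To keep the decisions separate, $\gamma$ must be small compared with the margin $\lambda K/m^2$ between neighbouring groups. Since (A3) forces $\lambda K\lesssim1$, this requires $m\lesssim T^{1/5}$. Since $r\ge1$, it also requires $m\lesssim\sqrt K$. These two limits give the two terms of $\Psi$.

**Remark 4.2 (Binary outcomes).** Pardeshi et al. (Appendix A.2) also allow random utilities without allocation. Let outcomes lie in $\{0,1\}$, with mean $(1+\mu_i)/2$ when served and $1/2$ otherwise. With the SWF $v\mapsto\frac12M(2v-\mathbf 1)$, this is the same learning problem with half the regret. The lower bound therefore covers small treatment effects on binary outcomes.

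## 5. Online SWF Maximization with Variable Supply

### 5.1 Algorithm Using Pessimism

**Confidence sequences.** Fix $\delta\in(0,1)$ and let $\ell=\log(4nT/\delta)$. Let $N_{t,i}$ be the number of observations of $i$ before round $t$, and $\hat\mu_{i,N}$ the mean of its first $N$ observations. Let $[a_{t,i},b_{t,i}]$ be the intersection of $[0,1]$ with the intervals $\hat\mu_{i,N}\pm\sqrt{2\ell/N}$ for $1\le N\le N_{t,i}$. Put $\Delta_t=b_t-a_t$. If an intersection is ever empty, the algorithm plays arbitrarily.

**Blocks.** Group the rounds by $K=2^{\lceil\log_2k_t\rceil}$, so that $K/2<k_t\le K$. Split the rounds with a given $K$, in order of arrival, into blocks of lengths $H=1,2,4,\dots$. Block $(K,H)$ uses the accuracy

$$\rho=\Psi(K,H)/H\in[T^{-1/2},1].$$

**Tariffs.** Within a block we replace the supply constraint by a charge for the resources used. For an integer $j\ge1$, let $J$ be the power of two with $J\le j<2J$. For $y\ge0$ put $\langle y\rangle=\min\{y/K,1\}$, and define

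$$c_j(y)=\rho j^2\big(\langle y\rangle+\tfrac12\langle y\rangle^2\big)+8\rho J^2(y/K-1)_+,\qquad \sigma=\rho J^2/K.$$

The tariff $c_j$ is convex, and all its slopes lie in $[\sigma,8\sigma]$.

**Programs.** Let $g(p)=(g_i(p_i))_i$, where each $g_i$ is concave, nondecreasing and differentiable on $[0,1]$, with $g_i(0)=0$. Consider

$$\Phi_j(g)=\max_{p\in[0,1]^n}\ M(g(p))-c_j(|p|).\tag{2}$$

Every maximizer $p$ has *multipliers* $(w,\lambda)$, as shown in Appendix A.2. Here $w\ge0$ is a supergradient of $M$ at $g(p)$ with $|w|\le1$, the price $\lambda\in[\sigma,8\sigma]$ is a subgradient of $c_j$ at $|p|$, and

$$p_i\ \text{ maximizes }\ w_ig_i(y)-\lambda y\ \text{ over }y\in[0,1].\tag{3}$$

The *pessimistic* program has $g(p)=a_t\odot p$, value $\Phi^\downarrow$ and maximizer $p^\downarrow$. The *optimistic* program has $g(p)=b_t\odot p$, value $\Phi^\uparrow$, maximizer $p^\uparrow$ and multiplier $w^\uparrow$.

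> **Algorithm 1 (SWF-Barrier), round $t$.**
>
> 1. *Proposals.* For $j=1,2,\dots$, compute $\pi^j$ as follows, stopping at the first $j$ with $|\pi^j|\le k_t$.
>    - Solve the pessimistic and optimistic programs with tariff $c_j$.
>    - If $\Phi^\uparrow-\Phi^\downarrow\le\rho$, set $\pi^j=p^\downarrow$.
>    - Otherwise the proposal is *exploring*. Take $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon/2<\Phi^\uparrow-\Phi^\downarrow\le\epsilon$, and let $\eta=\epsilon/(32\ell)$. Solve the *barrier* program, which is (2) with $g_i$ equal to
>    $$h_i(y)=a_{t,i}\,y+\eta\log(1+4y/\eta).$$
>    Call its value $F$, its maximizer $x$ and its multiplier $w$. Set
>    $$\pi^j_i=\min\{1,\ x_i+\eta w_i^\uparrow/\sigma\}.$$
> 2. *Policy.* If $j=1$, take any $p_t\in\mathcal P_{k_t}$ with $p_t\ge\pi^1$. Otherwise take $p_t=\alpha\pi^{j-1}+(1-\alpha)\pi^j$, with $\alpha\in[0,1)$ chosen so that $|p_t|=k_t$.
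> 3. *Feedback.* Sample $S_t$, observe its utilities, and update the intervals.

Lemma A.2 shows that the search stops at some $j\le4/\sqrt\rho$. Each round therefore solves $O(T^{1/4})$ concave programs.

### 5.2 Results Using Duality

Let $W_t^\downarrow=\max_{p\in\mathcal P_{k_t}}M(a_t\odot p)$ and $W_t^\uparrow=\max_{p\in\mathcal P_{k_t}}M(b_t\odot p)$. These form the lifted confidence sequence of Pardeshi et al. (Theorem 4.1).

**Theorem 5.1.** *Assume (A1)–(A3). For any adaptively chosen supplies, with probability at least $1-\delta$, Algorithm 1 satisfies $V(k_t)\in[W_t^\downarrow,W_t^\uparrow]$ for all $t\le T$, and*

$$\max\Big\{R(T),\ \sum_{t=1}^T(W_t^\uparrow-W_t^\downarrow)\Big\}\ \lesssim\ \ell^6\min\Big\{\Big(\sum_{t=1}^T\sqrt{k_t}\Big)^{1/2},\ T^{3/5}\Big\}.$$

We prove this in Appendix A.2. Under a single tariff, the barrier value can only increase as data arrive, so it serves as a potential. This bounds the exploration cost by $\tilde O(1/\rho)$ per tariff. Summing over $O(\rho^{-1/2})$ tariffs gives the $T^{3/5}$ bound. For the other bound, we compare the multipliers of nearby tariffs and show that they share their exploration. In effect, only $\tilde O(\sqrt K)$ tariffs have to be paid for.

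**Corollary 5.2.** *Let $n\ge2$ and $K\in[n]$. Let $\mathfrak R(n,K,T)$ be the minimax expected regret over the instances of Section 3 whose supply sequence has average at most $K$. Then*

$$\Psi(K,T)\ \lesssim\ \mathfrak R(n,K,T)\ \lesssim\ \log^6(nT)\,\Psi(K,T).$$

*Proof.* For the lower bound, apply Theorem 4.1 with $\min\{K,\lfloor n/2\rfloor\}\ge K/3$ in place of $K$. For the upper bound, apply Theorem 5.1 with $\delta=1/(2T)$. Each round has regret at most 1, and $\sum_t\sqrt{k_t}\le T\sqrt K$ by Jensen's inequality. ∎

This is consistent with the $\Omega(\sqrt{nkT})$ bound in Proposition 5.3 of Pardeshi et al. That bound uses $M(v)=\sum_iv_i$, whose Lipschitz constant is $n$.

## 6. Discussion

**The cost of fluctuation.** For a constant supply, our argument gives regret $\tilde O(\sqrt T)$ (Remark A.7). The extra factor $\min\{K^{1/4},T^{1/10}\}$ is therefore caused by variation in supply. Forecasts cannot remove it, because the lower bound reveals all supplies in advance.

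**Future work.** We have not optimized the logarithmic factors, and two narrower classes may admit better rates. The lower bound uses effects that are small relative to the noise, so it does not cover $[0,1]$-valued utilities with a zero baseline. The SWF (1) also lies outside the weighted power mean, Kolm and Gini families. Theorem 5.1 applies in these cases whenever (A1)–(A3) hold, but we do not claim that it is tight for them.

## Impact Statement

This work is theoretical. Its algorithm explores by sometimes serving people whose benefit is uncertain, and its guarantees concern only the chosen SWF. Both points would need review before any deployment.

## A. Proofs

### A.1 Proof of Theorem 4.1

**Parameters.** If $K\ge12$, let

$$m=\big\lfloor\min\{\sqrt{K/12},\,T^{1/5}\}\big\rfloor,\qquad r=\lfloor K/(12m^2)\rfloor.$$

If $K<12$, let $m=r=1$. In both cases $r\ge K/(24m^2)$, $mr\le K$, and $\frac17\min\{\sqrt K,T^{1/5}\}\le m\le T^{1/5}$. Set

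$$\gamma=\frac1{96}\sqrt{\frac mT}\le\frac1{96m^2},\qquad\lambda=\frac\gamma r\le\frac1{4K}.$$

Since $\lambda_j\in[\lambda,2\lambda]$, each $M_j$ in (1) is affine with nonnegative coefficients summing to at most $2\lambda K+\frac12\le1$. Thus $M$ satisfies (A1)–(A3).

Individuals outside the groups have utility 1 when served. Each group member has independent $\pm1$ utilities and is either *low*, with mean $\gamma$, or *high*, with mean $6\gamma$. A resource given to a member of $B_j$ adds $\lambda/2$ to $M_j$ if the member is low, and $3\lambda$ if high.

Let $D=K/m$. For $K\ge12$, define the disjoint windows $I_j=\{k\in[K]:|k-y_j|\le D/6\}$. In this case $D\ge12$ and $r\le D/12$. For $K<12$, let $I_1=[K]$. In both cases $I_j$ has between $D/4$ and $D$ elements, each at least $r$.

**Loss in one round.** We claim that for $k\in[K]$ and $p\in\mathcal P_k$,

$$V(k)-M(\mu\odot p)\ge\frac\lambda2\sum_{i\text{ low}}p_i,\tag{4}$$

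and that if $k\in I_j$, then also

$$V(k)-M(\mu\odot p)\ge\lambda\sum_{i\in B_j\text{ high}}(1-p_i).\tag{5}$$

For (4), move all the mass on low individuals to $C$. There is room because $k\le K$. Every $M_j$ increases by at least $\lambda/2$ per unit moved.

For (5), let $p^\circ$ serve every high member of $B_j$ with probability one and give the remaining mass $y$ to $C$. If $m\ge2$, then $|y-y_j|\le D/6+r\le D/4$, and $|y-y_l|\ge3D/4$ for $l\ne j$. At $\mu\odot p^\circ$ we therefore have

$$M_l-M_j\ge\frac\lambda{2K}\big[(y-y_l)^2-(y-y_j)^2\big]-3\lambda r\ge\lambda\Big(\frac K{4m^2}-3r\Big)\ge0.$$

Hence $V(k)\ge M_j(\mu\odot p^\circ)$, which also holds trivially when $m=1$. For every $p\in\mathcal P_k$,

$$M_j(\mu\odot p)\le\frac{\lambda y_j^2}{2K}+\lambda_jk+(3\lambda-\lambda_j)\sum_{i\in B_j\text{ high}}p_i,$$

with equality at $p^\circ$. Since $M\le M_j$ and $3\lambda-\lambda_j\ge\lambda$, (5) follows.

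**Testing one individual.** Fix the supplies, and let $T_j$ count the rounds with $k_t\in I_j$. For $i\in B_j$, let $N_i$ count all allocations to $i$, and let $N_i'$ count those made in these $T_j$ rounds. Averaging (4) and (5) gives

$$\mathbb ER(T)\ge\frac\lambda4\Big(\sum_{i\text{ low}}\mathbb EN_i+\sum_j\sum_{i\in B_j\text{ high}}\mathbb E[T_j-N_i']\Big).\tag{6}$$

Fix $i\in B_j$ and the types of all other members. Let $\mathbb P^-$ and $\mathbb P^+$ be the laws of the history when $i$ is low and high. We claim that

$$\mathbb E^-N_i+\mathbb E^+[T_j-N_i']\ge\tfrac12\min\{T_j,T/m\}.\tag{7}$$

This is immediate if $\mathbb E^-N_i\ge T/m$, so suppose otherwise. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)$ equals $\mathbb E^-N_i$ times the divergence of one observation of $i$. The latter is at most the $\chi^2$ divergence, which is $25\gamma^2/(1-36\gamma^2)\le26\gamma^2$.

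Thus $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le26/96^2$, and Pinsker's inequality bounds the total variation distance by $1/2$. As $0\le N_i'\le T_j$, we get $\mathbb E^+N_i'\le\mathbb E^-N_i'+T_j/2$. This proves (7).

**Averaging.** Draw the types independently and uniformly. By (6) and (7), the average regret is at least

$$\frac\gamma{16}\sum_j\min\{T_j,T/m\}.$$

Now draw the supplies, and put $B=T/m\ge1$. Each $T_j$ is binomial with mean in $[B/4,B]$, so $\mathbb ET_j^2\le2B\,\mathbb ET_j$. The inequality $\min\{y,B\}\ge y-y^2/(4B)$ gives $\mathbb E\min\{T_j,B\}\ge B/8$. Some choice of types therefore has expected regret at least

$$\frac{\gamma T}{128}=\frac{\sqrt{mT}}{12288}\ge2^{-15}\,\Psi(K,T).\qquad∎$$

### A.2 Proof of Theorem 5.1

#### A.2.1 Concentration and optimality conditions

**Lemma A.1.** *Let $\beta=19\ell$. With probability at least $1-\delta$, for all $t\le T$ and all $i$,*

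$$a_{t,i}\le\mu_i\le b_{t,i}\qquad\text{and}\qquad\Delta_{t,i}^2\sum_{s\le t}p_{s,i}\le\beta.$$

*Proof.* By the sub-Gaussian tail bound, all the intervals contain their means except with probability $2nTe^{-\ell}=\delta/2$.

A Bernoulli variable $X$ with mean $p$ has $\mathbb Ee^{-X}\le e^{-p/2}$. So $\exp(\frac12\sum_{s<t}p_{s,i}-N_{t,i})$ is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, $\sum_{s<t}p_{s,i}\le2N_{t,i}+2\ell$ for all $t$ and $i$, except with probability $ne^{-\ell}\le\delta/2$. Now use $\Delta_{t,i}^2N_{t,i}\le8\ell$, $\Delta_{t,i}\le1$ and $p_{t,i}\le1\le\ell$. ∎

The rest of the proof is deterministic on this event. By construction, $a_t$ is nondecreasing in $t$ and $b_t$ is nonincreasing. By (A1), $V(k_t)\in[W_t^\downarrow,W_t^\uparrow]$. Both the regret of round $t$ and the width $W_t^\uparrow-W_t^\downarrow$ are at most

$$G_t=W_t^\uparrow-M(a_t\odot p_t).$$

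It suffices to bound $\sum_tG_t$.

**Multipliers.** Extend $M$ to $\mathbb R^n$ by $v\mapsto\sup_{v'\ge0}\{M(v')-\|(v'-v)_+\|_\infty\}$. The extension satisfies (A1)–(A3), so its supergradients obey $w\ge0$ and $|w|\le1$. Extend each $g_i$ and $c_j$ to $\mathbb R$ along their endpoint tangents.

By the chain rule for monotone concave compositions (Hiriart-Urruty and Lemaréchal, 2001, Section D.4), the supergradients of $M\circ g$ at $p$ are the vectors $(w_ig_i'(p_i))_i$ with $w\in\partial M(g(p))$. First-order optimality in (2) then gives $(w,\lambda)$ with

$$\big(w_ig_i'(p_i)-\lambda\big)(p_i-y)\ge0\qquad\text{for all }i\text{ and }y\in[0,1].\tag{8}$$

This is equivalent to (3).

**A basic inequality.** On $y\ge0$, the function $c_j'(y)-\sigma\langle y\rangle$ is nondecreasing. Integrating gives, for $y,y'\ge0$ and $\lambda\in\partial c_j(y)$,

$$c_j(y')\ge c_j(y)+\lambda(y'-y)+\tfrac\kappa2(\langle y'\rangle-\langle y\rangle)^2,\qquad\kappa=\rho J^2.$$

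Combine this with the supergradient inequality for $M$. If $(p,w,\lambda)$ solves (2), then for all $p'\in[0,1]^n$ and all $v'$,

$$\Phi_j(g)-\big[M(v')-c_j(|p'|)\big]\ \ge\ \sum_iD_i+\tfrac\kappa2\big(\langle|p'|\rangle-\langle|p|\rangle\big)^2,\tag{9}$$

where

$$D_i=\big(w_ig_i(p_i)-\lambda p_i\big)-\big(w_iv_i'-\lambda p_i'\big).$$

If $v'\le g(p')$, then every $D_i\ge0$ by (3).

#### A.2.2 One round

For an exploring proposal, $\epsilon>\rho\ge e^{-\ell/2}$. Hence $\log(1+4/\eta)\le\log(129\,\ell\,e^{\ell/2})\le8\ell$, and the barrier adds at most $\epsilon/4$ to each coordinate. It follows that

$$\Phi^\downarrow\le F\le\Phi^\downarrow+\epsilon/4<\Phi^\uparrow-\epsilon/4.\tag{10}$$

Let $e_j=3\epsilon/2$ if proposal $j$ is exploring, and $e_j=\rho$ otherwise.

**Lemma A.2.** *The search stops at some $j\le4/\sqrt\rho$. If $j=1$, then $G_t\le8\rho+e_1$. Otherwise $G_t\le8\rho+\alpha e_{j-1}+(1-\alpha)e_j$.*

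*Proof.* Every proposal satisfies

$$M(a_t\odot\pi^j)-c_j(|\pi^j|)\ge\Phi^\uparrow-e_j.\tag{11}$$

This is immediate for a proposal that is not exploring. For an exploring one, removing the barrier costs at most $\epsilon/4$. The added mass is at most $\eta/\sigma$, which raises the tariff by at most $8\eta\le\epsilon/4$. The left side is thus at least $F-\epsilon/2\ge\Phi^\uparrow-3\epsilon/2$.

Since $\Phi^\uparrow\ge M(0)$ and $M(a_t\odot\pi^j)\le M(0)+1$, (11) gives $\rho j^2|\pi^j|/K\le c_j(|\pi^j|)\le5/2$. So $|\pi^j|\le K/2<k_t$ as soon as $j\ge\sqrt{5/\rho}$. This proves the first claim.

Write $k=k_t$. Restricting the optimistic program to $\mathcal P_k$ and using (11), every proposal $l$ satisfies

$$W_t^\uparrow-M(a_t\odot\pi^l)\le e_l+c_l(k)-c_l(|\pi^l|).$$

If $j=1$, use (A1) and $c_1(k)\le3\rho/2$. Otherwise, average this inequality over $l=j-1,j$ with weights $\alpha,1-\alpha$, and use (A2). Put

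$$z=\alpha(|\pi^{j-1}|-k)/K=(1-\alpha)(k-|\pi^j|)/K\ge0.$$

Because $c_{j-1}$ is convex and $c_j$ is quadratic on $[0,K]$, the averaged tariff terms are at most

$$\rho\big(j^2-(j-1)^2\big)\Big(1+\frac kK\Big)z-\frac{\rho j^2z^2}{2(1-\alpha)}\le\rho\Big(4jz-\frac{(jz)^2}2\Big)\le8\rho.\qquad∎$$

#### A.2.3 One tariff

To handle mixtures we use continuous time. Divide the unit interval of each round into *pieces*, one for each proposal used. Their lengths are $\alpha$ and $1-\alpha$, or 1 when $j=1$. Discard pieces of length zero. From now on, a subscript $s$ or $t$ refers to the piece containing that time.

We will select sets of pieces and concatenate them, in order, into an interval $[0,\tau)$ with $\tau\le T$. For any such selection, Lemma A.1 gives

$$\Delta_{t,i}^2\int_0^t\pi_{s,i}\,ds\le\beta.\tag{12}$$

A *class* consists of the exploring pieces of one block that have the same $J$ and $\epsilon$. Within a class, $\rho,\sigma,\kappa$ and $\eta$ are constant. For an exploring piece, define

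$$\mathcal U_t=\{i:\Delta_{t,i}(x_{t,i}+\eta/4)>\eta\},\qquad Z_t=\sum_{i\in\mathcal U_t}p^\uparrow_{t,i}\,w_{t,i}\,\Delta_{t,i}.$$

Here $w_t$ is the multiplier of the barrier program.

**Lemma A.3.** *Every exploring piece has $Z_t\ge\epsilon/4$.*

*Proof.* Drop the subscript $t$. Concavity of $h_i$, the identity $h_i(0)=0$, and (8) give

$$w_ih_i(x_i)-\lambda x_i\ge x_i\big(w_ih_i'(x_i)-\lambda\big)\ge p_i^\uparrow\big(w_ih_i'(x_i)-\lambda\big).$$

Apply (9) to the barrier program with $p'=p^\uparrow$ and $v'=b\odot p^\uparrow$. This yields

$$\Phi^\uparrow-F\le\sum_ip_i^\uparrow w_i\big(b_i-h_i'(x_i)\big)=\sum_ip_i^\uparrow w_i\Big(\Delta_i-\frac\eta{x_i+\eta/4}\Big)\le Z.$$

The claim follows from (10). ∎

**Lemma A.4.** *Concatenate the pieces of a class that use one tariff $j$. Then*

$$\int_0^\tau\sum_{i\in\mathcal U_t}w_{t,i}\Delta_{t,i}\,dt\lesssim\ell^4/\epsilon.$$

*Proof.* Since $a_t$ is nondecreasing, so is $F_t$. Also $F_t\le\Phi_t^\uparrow\le\Phi_0^\uparrow\le F_0+\epsilon$.

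For $s<t$, apply (9) to the barrier program at $t$, with $p'=x_s$ and $v'=h_s(x_s)\le h_t(x_s)$. Using (8) to eliminate $\lambda$, we obtain

$$F_t-F_s\ge\eta\sum_iw_{t,i}(r_i-1-\log r_i),\qquad r_i=\frac{x_{s,i}+\eta/4}{x_{t,i}+\eta/4}.$$

All summands are nonnegative. If $i\in\mathcal U_t$ and $x_{s,i}\le\eta/(4\Delta_{t,i})$, then $r_i\le1/2$, so $r_i-1-\log r_i\ge1/6$. Therefore

$$F_t-F_s\ge\frac\eta6\sum_{i\in\mathcal U_t}w_{t,i}\,\mathbf 1\Big\{x_{s,i}\le\frac\eta{4\Delta_{t,i}}\Big\}.\tag{13}$$

For $s<0$, define $F_s=F_0-\eta$ and $x_s=0$. Then (13) holds for all real $s<t$, because $|w_t|\le1$.

By (12) and $\pi_s\ge x_s$, the indicator for $i$ vanishes on a set of times $s<t$ of measure at most $4\beta/(\eta\Delta_{t,i})$. Put $s=t-y$. The integral of the indicator against $y^{-2}$ over $y\ge1$ is then at least

$$\Big(1+\frac{4\beta}{\eta\Delta_{t,i}}\Big)^{-1}\ge\frac{\eta\Delta_{t,i}}{5\beta}.$$

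Integrating (13) in this way gives

$$\sum_{i\in\mathcal U_t}w_{t,i}\Delta_{t,i}\le\frac{30\beta}{\eta^2}\int_1^\infty\frac{F_t-F_{t-y}}{y^2}\,dy.$$

The extended $F$ is nondecreasing, with total increase at most $2\epsilon$. Hence $\int_0^\tau(F_t-F_{t-y})\,dt\le2\epsilon\min\{y,T\}$. Integrating the last display over $t$ gives the bound $60\beta\epsilon(1+\log T)/\eta^2\lesssim\ell^4/\epsilon$. ∎

#### A.2.4 Nearby tariffs

**Lemma A.5.** *Let $s\le t$ lie in one class, with tariffs $j_s$ and $j_t$. Put $\Gamma=3\epsilon+64\rho(j_s-j_t)^2$. For every $i$,*

$$\text{(a)}\quad p^\uparrow_{t,i}\big(\sigma-w^\uparrow_{s,i}b_{t,i}\big)\le\Gamma,\qquad\qquad\text{(b)}\quad(1-x_{s,i})\big(w_{t,i}a_{t,i}-8\sigma\big)\le\Gamma.$$

*Proof.* Label the two pieces 1 and 2, in either order. For $l=1,2$, take the optimistic or barrier program of piece $l$, with map $g^l$, tariff $j_l$, maximizer $p^l$ and value $\Phi^{(l)}$. By (10), $\Phi^{(l)}$ lies in $[\Phi_l^\downarrow,\Phi_l^\uparrow]$, an interval of length at most $\epsilon$. Suppose that $g^2\le g^1$.

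Let $p^0$ be the pessimistic maximizer of piece 1, and put $y_l=\langle|p^l|\rangle$ for $l=0,1,2$. The two tariffs have the same $J$, so $c_{j_1}(y)-c_{j_2}(y)=d(\langle y\rangle)$, where $d$ is Lipschitz on $[0,1]$ with constant $A=8\rho J|j_1-j_2|$.

Apply (9) to program 1 twice, first with $(p',v')=(p^2,g^2(p^2))$ and then with $(p^0,a_1\odot p^0)$. In both cases $v'\le g^1(p')$. Writing $D_i\ge0$ for the terms of the first application, we get

$$\sum_iD_i+\tfrac\kappa2(y_2-y_1)^2\le\Phi^{(1)}-\Phi^{(2)}+d(y_2),\qquad\tfrac\kappa2(y_0-y_1)^2\le\epsilon.$$

Since $a_1\le\mu\le b_2$, evaluating the optimistic program of piece 2 at $p^0$ gives $\Phi_1^\downarrow+d(y_0)\le\Phi_2^\uparrow$. Hence $\Phi^{(1)}-\Phi^{(2)}\le2\epsilon-d(y_0)$. Using $A|y|\le\frac\kappa2y^2+\frac{A^2}{2\kappa}$ twice,

$$\sum_iD_i\le2\epsilon+A|y_2-y_1|+A|y_1-y_0|-\tfrac\kappa2(y_2-y_1)^2\le3\epsilon+\frac{A^2}\kappa=\Gamma.$$

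In particular, $D_i\le\Gamma$ for each $i$.

For (a), let programs 1 and 2 be the optimistic programs at $s$ and $t$. Comparing with $y=0$ in (3) gives $D_i\ge p^\uparrow_{t,i}(\lambda-w^\uparrow_{s,i}b_{t,i})$, and $\lambda\ge\sigma$.

For (b), let programs 1 and 2 be the barrier programs at $t$ and $s$. Comparing with $y=1$ in (3) gives

$$D_i\ge w_{t,i}\big(h_{t,i}(1)-h_{t,i}(x_{s,i})\big)-\lambda(1-x_{s,i})\ge(1-x_{s,i})(w_{t,i}a_{t,i}-8\sigma).\qquad∎$$

**Lemma A.6.** *The total length $Q$ of a class satisfies*

$$\epsilon Q\lesssim\ell^4\,\frac{\min\{\sqrt K,\ \rho^{-1/2}\}}{\sqrt{\epsilon\rho}}.$$

*Proof.* By Lemma A.3, $\epsilon Q\le4\int Z_t\,dt$, where the integral is over the class. The class uses at most $J\le4/\sqrt\rho$ tariffs, so Lemma A.4 gives $\epsilon Q\lesssim\ell^4\rho^{-1/2}/\epsilon$. As $\epsilon>\rho$, this proves the bound with $\rho^{-1/2}$.

For the bound with $\sqrt K$, put $\theta_0=12\epsilon/\sigma$. For each $\theta\in\{\frac12,\frac14,\dots\}$ with $\theta\ge\theta_0$, let $Z_t^\theta$ collect the terms of $Z_t$ with $p^\uparrow_{t,i}\in(\theta,2\theta]$.

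*Small probabilities.* Every remaining term has

$$p^\uparrow_{t,i}\le\min\{1,2\theta_0\}\le\sqrt{2\theta_0}=\frac1J\sqrt{\frac{24\epsilon K}\rho}.$$

By Lemma A.4, summed over at most $J$ tariffs, these terms contribute $O\big(\ell^4\sqrt{K/(\epsilon\rho)}\big)$ to $\int Z_t\,dt$.

*Large probabilities.* Fix $\theta\ge\theta_0$. Divide $[J,2J)$ into $\lceil16\sqrt{K/\theta}\,\rceil$ intervals of equal length, called *cells*. For two tariffs in one cell, both terms of $\Gamma$ are at most $\sigma\theta/4$. Thus $\Gamma\le\sigma\theta/2$.

Concatenate the pieces of the class that belong to one cell into $[0,\tau)$. Let $i$ appear in $Z_t^\theta$. Lemma A.5(a) gives

$$w^\uparrow_{s,i}\,b_{t,i}\ge\sigma/2\qquad\text{for all }s\in[0,t].\tag{14}$$

We distinguish three cases.

1. Suppose $w_{t,i}b_{t,i}\le18\sigma$. Then (14) at $s=0$ gives $w_{t,i}\le36w^\uparrow_{0,i}$. Since $i\in\mathcal U_t$, we have $\pi_{t,i}\ge x_{t,i}\ge3\eta/(4\Delta_{t,i})$. Hence $w_{t,i}\Delta_{t,i}\le(48/\eta)\,w^\uparrow_{0,i}\,\pi_{t,i}\Delta_{t,i}^2$.

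2. Suppose $w_{t,i}b_{t,i}>18\sigma$ and $a_{t,i}\ge b_{t,i}/2$. Then $w_{t,i}a_{t,i}-8\sigma>\sigma$. Lemma A.5(b) gives $\pi_{s,i}\ge x_{s,i}\ge1/2$ for all $s\in[0,t]$.

3. In the remaining case $a_{t,i}<b_{t,i}/2$, so $b_{t,i}<2\Delta_{t,i}$. By (14) and the definition of the proposal, $\pi_{s,i}\ge\min\{1,\eta/(4\Delta_{t,i})\}$ for all $s\in[0,t]$.

For case 1, substitute $P=\int_0^t\pi_{s,i}\,ds$ and use (12):

$$\int_0^\tau\pi_{t,i}\Delta_{t,i}^2\,dt\le\int_0^T\min\{1,\beta/P\}\,dP\le\beta\ell.$$

In cases 2 and 3, (12) gives

$$\Delta_{t,i}\le\sqrt{2\beta/t}+\min\{1,\,4\beta/(\eta t)\}.$$

Now use $|w_0^\uparrow|\le1$ in case 1, $|w_t|\le1$ in cases 2 and 3, and $p^\uparrow_{t,i}\le2\theta$ throughout. We obtain

$$\int_0^\tau Z_t^\theta\,dt\lesssim\theta\big(\ell^3/\epsilon+\sqrt{\ell\tau}\big).$$

There are $O(\sqrt{K/\theta})$ cells, and their values of $\tau$ sum to $Q$. By Cauchy–Schwarz, the integral of $Z_t^\theta$ over the class is

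$$O\big(\sqrt{\theta K}\,\ell^3/\epsilon+\theta^{3/4}K^{1/4}\sqrt{\ell Q}\big).$$

*Summation.* Both terms sum geometrically over $\theta$. Adding the small probabilities and using $\epsilon>\rho$, we get

$$\epsilon Q\le C\ell^4\sqrt{K/(\epsilon\rho)}+CK^{1/4}\sqrt{\ell Q}$$

for an absolute constant $C$. The last term is at most $\epsilon Q/2+C^2\ell\sqrt K/(2\epsilon)$. Rearranging proves the lemma. ∎

#### A.2.5 Summing over blocks

Fix a block $(K,H)$. By Lemma A.2, the sum of $G_t$ over its rounds is at most $9\rho H+\frac32\sum_{\text{classes}}\epsilon Q$. There are $O(\ell)$ values of $J$, and the bound of Lemma A.6 sums geometrically over $\epsilon>\rho$. The block therefore contributes

$$O\Big(\rho H+\ell^5\,\frac{\min\{\sqrt K,\rho^{-1/2}\}}\rho\Big).$$

If $\rho=K^{1/4}H^{-1/2}$, then $\sqrt K/\rho=\rho H$. If $\rho=H^{-2/5}$, then $\rho^{-3/2}=\rho H$. In either case the contribution is $O(\ell^5\Psi(K,H))$.

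Let $T_K$ be the number of rounds assigned to $K$. Every block that starts has $H\le T_K$, so these rounds contribute $O(\ell^5\Psi(K,T_K))$ in total. Since $K<2k_t$ in each of them,

$$\Psi(K,T_K)\le2^{1/4}\min\Big\{\Big(\sum_{t=1}^T\sqrt{k_t}\Big)^{1/2},\ T^{3/5}\Big\}.$$

Summing over the $O(\ell)$ values of $K$ proves Theorem 5.1. ∎

**Remark A.7 (Constant supply).** If $k_t\equiv k$, take $\rho=T^{-1/2}$, replace the tariff by the constraint $|p|=k$, and play $p^\downarrow$ or $x$ directly. With $\lambda$ the multiplier of this constraint, (8) still holds, and (9) holds for $p'\in\mathcal P_k$. Lemmas A.3 and A.4 then apply unchanged and show that $O(\ell^4/\epsilon^2)$ rounds explore at level $\epsilon$. Each such round has regret at most $5\epsilon/4$, and every other round has regret at most $\rho$. The total is $O(\ell^4\sqrt T)$.
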